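# The Pooled CFTP method and the quadratic price of automation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A black box emits independent labels $Y$ of unknown law, and each label selects a known Markov kernel $K_Y$. We want an exact sample from the stationary law of $\mathbb E K_Y$. The Double CFTP method of Devroye and James solves one such problem by averaging two kernels per step. We determine how far this kind of automation can go. Cost is the expected number of labels read, with arithmetic free. A sampler must never be wrong, whatever the law of the labels, including laws that sometimes reset the chain to a fixed state. Averaging two kernels per step, or any fixed number, can fail to halt on a box for which four labels suffice on average. A variant that shuffles a growing pool of labels halts whenever any sampler does, on every standard Borel state space. On each box its cost is at most a constant times the square of the cost of the best sampler designed for that box. No method can avoid the square, even for random maps of finite sets. On $n$ states the loss is a factor $O(\sqrt{\log n}+\mathcal H)$, where $\mathcal H$ is the stationary entropy, and a factor of order $\sqrt{\log n/\log\log n}$ can be unavoidable with $\mathcal H=0$.

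**Keywords and phrases.** Random variate generation. Coupling from the past. Black box algorithms. Lower bounds. Instance optimality. Expected time analysis.

**AMS Mathematics Subject Classification:** Primary 65C10. Secondary 60J05, 65C05, 68Q17.

## Introduction

Devroye and James [2011] generate the solution of

$$Z\stackrel{\mathcal L}{=}VY+(1-V)Z\tag{1}$$

when $Y\in[0,c]$ is available only through independent copies. At each step of coupling from the past (CFTP), they draw two copies $Y,Y'$ and let a fair coin choose between them. If $V\in[0,1]$ has a known density bounded below by $\beta>0$, their method reads $4c/(\beta\,\mathbb E|Y-Y'|)$ copies on average. They observe that no bound can hold uniformly over all inputs, and they ask for faster variants.

The doubling trick makes sense for any chain driven by a black box, which raises two questions. Does it work whenever anything works? And how close can one automatic program come, on each input, to a program written for that input?

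Let $\mathcal X$ (states, at least two) and $\mathcal Y$ (labels) be standard Borel spaces. Let $K_y$, $y\in\mathcal Y$, be a known Borel family of Markov kernels on $\mathcal X$. A *box* is a law $\lambda$ on $\mathcal Y$, and it defines the chain $P_\lambda=\int K_y\,\lambda(dy)$. In (1), $K_y(z,\cdot)$ is the law of $Vy+(1-V)z$. Random maps are the case in which all rows are point masses. We assume the following.

**(R)** For each $x\in\mathcal X$ there is a label $r_x$, the *reset* to $x$, whose kernel has all rows equal to the point mass $\delta_x$.

Resets can always be adjoined to a family. In (1), a reset is a step with $V=1$.

A *sampler* reads i.i.d. labels from the box and may use independent randomness. It either returns a state $Z$ after reading $N$ labels or never halts, in which case $N=\infty$. It is *sound* if

$$\mathbb P_\lambda\{N<\infty,\ Z\in A\}\le\pi(A)$$

for every box $\lambda$, every stationary law $\pi$ of $P_\lambda$ and every Borel set $A$. A sound sampler is therefore exact on each box on which it halts almost surely. Its *cost* is $\mathbb E_\lambda N$. Define

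$$\operatorname{opt}(\lambda)=\inf\{\mathbb E_\lambda N:\text{ the sampler is sound}\}.$$

The samplers in this infimum may be designed with full knowledge of $\lambda$, and they need not resemble CFTP. They only have to avoid errors on other boxes. Without an assumption like (R) there may be nothing to compare: if there is a single label, then $\pi$ is known in advance.

In the next section we define one sound sampler, Pooled CFTP, which has no parameters. We write $\operatorname{pool}(\lambda)$ for its cost. The letter $C$ denotes universal constants.

**Theorem 1.** *Assume (R). If some sound sampler halts with positive probability on $\lambda$, then $\operatorname{pool}(\lambda)<\infty$. Moreover, for every box,*

$$\operatorname{pool}(\lambda)\le C\operatorname{opt}(\lambda)^2 .$$

**Theorem 2.** *For each integer $d\ge2$ there are a set of $n$ states, with $d\le\log n\le Cd\log d$, and a finite family of maps satisfying (R), with the following property. For every sound sampler there is a box $\lambda$, whose stationary law is a point mass, such that*

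$$\mathbb E_\lambda N\ge d/2\qquad\text{and}\qquad \operatorname{opt}(\lambda)\le9\sqrt d .$$

**Theorem 3.** *Assume (R), $|\mathcal X|=n$ and $\operatorname{opt}(\lambda)<\infty$. If $\mathcal H$ is the Shannon entropy of the stationary law, then*

$$\operatorname{pool}(\lambda)\le C\operatorname{opt}(\lambda)\left(\sqrt{\log n}+\mathcal H\right).$$

Thus the best possible exponent in Theorem 1 is exactly two. The ratio in Theorem 2 is at least a constant times $\sqrt{\log n/\log\log n}$, so Theorem 3 is sharp up to a factor $\sqrt{\log\log n}$ when $\mathcal H=O(\sqrt{\log n})$.

We end with two examples. The first shows that doubling does not work whenever anything works. The second returns to (1).

## The Pooled CFTP algorithm

CFTP is due to Propp and Wilson [1996]. When the transition kernel is known and the coupling may be chosen, Foss and Tweedie [1998] showed that it is possible exactly for uniformly ergodic chains. Göbel, Liu, Manurangsi and Pappik [2024] turn rapid mixing into fast exact sampling when transition probabilities can be computed. A coupling supplied by a box need not coalesce at all [Grimmett and Holmes, 2019].

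Unknown finite chains, observed one transition at a time, were studied by Asmussen, Glynn and Thorisson [1992], Aldous [1995], Lovász and Winkler [1995] and Propp and Wilson [1998]. Lee, Doucet and Łatuszyński [2014] treat general spaces with a known atom. The guarantees in these papers are stated through quantities such as mixing, hitting and cover times, or minorization constants. We use instead the yardstick of instance optimality [Fagin, Lotem and Naor, 2003]. We know of no earlier result that compares one exact sampler with all others, box by box, on general state spaces.

Let $\|\cdot\|$ be total variation distance, with values in $[0,1]$. For a Markov kernel $Q$, let $\mu_Q$ be the largest measure lying below all its rows, and set

$$\gamma(Q)=1-\mu_Q(\mathcal X),\qquad \tau(Q)=\sup_{x,x'}\|Q(x,\cdot)-Q(x',\cdot)\| .$$

These are the coefficients of Doeblin and Dobrushin. Both are convex and submultiplicative, and $\tau\le\gamma\le1$. Moving every row by at most $\eta$ changes $\tau$ by at most $2\eta$.

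For a Borel family of kernels, $\mu_Q(A)$ is an infimum, over sequences of states, of Borel functions. It is therefore universally measurable, and so is $\tau(Q)$. This is the sense in which samplers are measurable.

We need one more inequality, of a kind familiar from Aldous, Lovász and Winkler [1997]:

$$\gamma(QQ')\le\tau(Q)+\tau(Q').\tag{2}$$

To prove it, fix $x_0$ and put $\phi=Q'(x_0,\cdot)$. Let $g(u,z)\in[0,1]$ be a jointly measurable density of $Q'(u,\cdot)\wedge\phi$ with respect to $\phi$. Then $\int g(u,z)\phi(dz)\ge1-\tau(Q')$ for all $u$. For every $x$,

$$QQ'(x,dz)\ge\left(\int Q(x_0,du)\,g(u,z)-\tau(Q)\right)_+\phi(dz).$$

The right side does not depend on $x$ and has mass at least $1-\tau(Q')-\tau(Q)$, which gives (2).

Given labels $Y_1,\dots,Y_m$, a *word* of length $t$ is a product $K_{Y_{i_1}}\cdots K_{Y_{i_t}}$ with distinct indices. Its mean is $P_\lambda^t$. The empty word is the identity. A *word average* is a convex combination of words with fixed weights.

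Any sequence of word averages $W_1,W_2,\dots$, built from disjoint sets of labels, gives a sampler. The use of increasing minorants follows Murdoch and Green [1998] and Comets, Fernández and Ferrari [2002].

```
[CFTP with word averages.]
Generate U uniform [0,1].  Set Q ← identity, μ ← 0, j ← 0
Repeat
       j ← j + 1.  Read fresh labels and form W_j
       Q ← W_j Q,  ν ← μ,  μ ← μ_Q
Until U < μ(𝒳)
Return Z with law proportional to μ − ν
```

Put $Q_j=W_j\cdots W_1$. The rows of $Q_{j+1}$ are mixtures of rows of $Q_j$, so $\mu_{Q_j}$ increases with $j$. For any stationary $\pi$,

$$\mathbb P\{N<\infty,Z\in A\}=\lim_j\mathbb E\mu_{Q_j}(A)\le\lim_j\mathbb E(\pi Q_j)(A)=\pi(A).$$

The sampler is thus sound. It goes beyond round $j$ with probability $\mathbb E\gamma(Q_j)$.

The choice $W_j=(K_{Y_1}+\dots+K_{Y_k})/k$ will be called *$k$-tuple CFTP*. For random maps, $k=1$ is the method of Propp and Wilson. The case $k=2$ is Double CFTP with the best possible minorant. The algorithm of Devroye and James stops through a minorant of a single factor $W_j$. Since $\gamma(Q_j)\le\prod_{i\le j}\gamma(W_i)$, it costs at least as much as 2-tuple CFTP.

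Let $S_{M,t}$ be the average of all words of length $t$ in $M$ labels, and put

$$S_M=\frac1{M+1}\sum_{t=0}^M S_{M,t}.$$

This kernel shuffles the pool and applies a uniformly random number of its labels. *Pooled CFTP* is the choice $W_j=S_{2^j}$. The next lemma says that it imitates every word average.

**Lemma 1.** *If a word average $W$ in $m\ge1$ labels has $\mathbb E\tau(W)\le1/32$, then $\operatorname{pool}(\lambda)\le900m$. If $\mathbb E\tau(W)<1$, then $\operatorname{pool}(\lambda)<\infty$.*

**Proof.** For $M\ge m$, let

$$W'=\frac1{M-m+1}\sum_{t=0}^{M-m}K_{Y_{m+1}}\cdots K_{Y_{m+t}},$$

and let $S'$ be the average of $WW'$ over all permutations of the $M$ labels. Convexity and submultiplicativity give $\mathbb E\tau(S')\le\mathbb E\tau(W)$.

The kernel $S'$ is a mixture of the $S_{M,t}$. Its mixing law is a mixture of uniform laws on sets of $M-m+1$ consecutive integers in $\{0,\dots,M\}$. That law is within $m/(M+1)$ of the uniform law on $\{0,\dots,M\}$. Hence

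$$\mathbb E\tau(S_M)\le\frac1{32}+\frac{2m}{M+1}\le\frac1{16}\qquad(M\ge64m).$$

Let $j_0$ be the least integer with $2^{j_0}\ge64m$, and group the rounds from $j_0$ on in consecutive pairs. By (2), the product of the two kernels of a pair has $\mathbb E\gamma\le1/8$. So pair number $i\ge0$ is reached with probability at most $8^{-i}$. It reads at most $3\cdot2^{j_0}4^i$ labels. The earlier rounds read fewer than $2^{j_0}$ labels in all. The cost is at most $7\cdot2^{j_0}<900m$.

For the second claim, apply the first to a product of enough independent copies of $W$. ∎

In particular, Pooled CFTP costs at most a universal constant times as much as $k$-tuple CFTP, for every $k$. Indeed, if the latter has cost $\kappa$, then $j=\lfloor32\kappa/k\rfloor$ gives $\mathbb E\gamma(Q_j)\le1/32$ by Markov's inequality, and $Q_j$ uses at most $32\kappa$ labels.

## A lower bound for every box

Fix $\varepsilon\in(0,1)$. Let $G$ be independent of everything else, with $\mathbb P\{G=t\}=\varepsilon(1-\varepsilon)^t$ for $t\ge0$. Then $\mathbb E\binom G2\le\varepsilon^{-2}$. Define

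$$R_\lambda=\sum_{t\ge0}\varepsilon(1-\varepsilon)^tP_\lambda^t .$$

Perturbing the input is the usual source of lower bounds for Bernoulli factories; see Huber [2016]. Here we perturb by a reset.

**Lemma 2.** *Under (R), every sound sampler satisfies*

$$\mathbb P_\lambda\{N\le G,\ Z\in A\}\le R_\lambda(x,A)$$

*for all $\lambda$, $x$ and $A$. Consequently,*

$$\tau(R_\lambda)\le\gamma(R_\lambda)\le\mathbb P_\lambda\{N>G\}\le\varepsilon\,\mathbb E_\lambda N.\tag{3}$$

**Proof.** The box $(1-\varepsilon)\lambda+\varepsilon\delta_{r_x}$ has stationary law $R_\lambda(x,\cdot)$. We can realize it by replacing each label from $\lambda$, independently with probability $\varepsilon$, by $r_x$. The number of labels before the first replacement is distributed as $G$. On $\{N\le G\}$ the sampler has the same run on both boxes, so soundness on the perturbed box gives the first claim.

The left side of that claim defines a measure below all rows of $R_\lambda$. Finally, $\mathbb P\{N>G\}=\mathbb E\{1-(1-\varepsilon)^N\}\le\varepsilon\,\mathbb EN$. ∎

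Since $R_\lambda(x,\cdot)\ge\varepsilon\delta_x$, we have $\tau(R_\lambda)\ge2\varepsilon-1$. Letting $\varepsilon\uparrow1$ in (3) shows that $\operatorname{opt}(\lambda)\ge1$.

The limit $\varepsilon\downarrow0$ is also informative. For a finite irreducible chain with mean hitting times $T(x,z)$, the formula for Green's function [Beveridge, 2015, Theorem 1] gives

$$R_\lambda(x,z)=\pi_z+\varepsilon\pi_z\bigl(T(\pi,z)-T(x,z)\bigr)+O(\varepsilon^2),$$

where $T(\pi,z)=\sum_x\pi_xT(x,z)$. Therefore

$$\operatorname{opt}(\lambda)\ge\sum_z\pi_z\Bigl(\max_xT(x,z)-T(\pi,z)\Bigr).$$

The right side is the forget time of Lovász and Winkler [1998]. Equality holds for the box that resets to a $\pi$-distributed state with probability $p$ and otherwise does nothing: both sides are then $1/p$.

## Pooled CFTP loses at most a square

A sound sampler must also be right on the empirical law of a pool of labels. If the pool is large enough, the sampler cannot tell that law from $\lambda$. This forces the pool itself to couple all starting states. The comparison between sampling with and without replacement is the one behind the finite de Finetti theorem of Diaconis and Freedman [1980].

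**Proof of Theorem 1.** Fix a sound sampler. Let $\hat\lambda$ be the empirical law of $Y_1,\dots,Y_m$, and let $J_1,J_2,\dots$ be independent uniform indices in $\{1,\dots,m\}$. Given the pool, $Y_{J_1},Y_{J_2},\dots$ are i.i.d. with law $\hat\lambda$, and

$$R_{\hat\lambda}=\mathbb E\left\{K_{Y_{J_1}}\cdots K_{Y_{J_G}}\mid Y_1,\dots,Y_m\right\}.$$

Let $\eta$ be the probability of a repetition among $J_1,\dots,J_G$. Then $\eta\le1/(\varepsilon^2m)$.

Define $W$ by the same formula as $R_{\hat\lambda}$, but with the product replaced by the identity whenever an index is repeated. Then $W$ is a word average in $m$ labels, and $\tau(W)\le\tau(R_{\hat\lambda})+2\eta$.

The event $\{N>G\}$ depends only on $G$, the first $G$ labels read and the sampler's own randomness. Given $G$ and distinct indices $J_1,\dots,J_G$, and averaging over the pool, these labels are i.i.d. with law $\lambda$. Applying (3) to the box $\hat\lambda$ thus gives

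$$\mathbb E\tau(R_{\hat\lambda})\le\mathbb E\,\mathbb P_{\hat\lambda}\{N>G\}\le\mathbb P_\lambda\{N>G\}+\eta .$$

We conclude that

$$\mathbb E\tau(W)\le\mathbb P_\lambda\{N>G\}+\frac3{\varepsilon^2m}.\tag{4}$$

If the sampler halts with positive probability on $\lambda$, the right side is less than one for large $m$. Lemma 1 then gives $\operatorname{pool}(\lambda)<\infty$.

If its cost is $\kappa<\infty$, take $\varepsilon=1/(64\kappa)$ and $m=\lceil192/\varepsilon^2\rceil$. By (3) and (4), $\mathbb E\tau(W)\le1/32$. Since $\kappa\ge1$, Lemma 1 gives $\operatorname{pool}(\lambda)\le10^9\kappa^2$. ∎

The proof also yields a criterion.

**Corollary.** *Under (R), some sound sampler halts with positive probability on $\lambda$ if and only if some word average has $\mathbb E\tau(W)<1$.*

## Every method loses a square

The construction exploits the gap, familiar in distribution testing, between checking one given law and checking a class of laws [Paninski, 2008; Valiant and Valiant, 2011]. It uses the $d$-wise independence of the values of a random polynomial [Joffe, 1974]. The extra difficulty is that the fast sampler must be exactly right on every box, so it cannot rely on a test with a small error probability. We therefore let the chain itself detect repetitions.

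**Proof of Theorem 2.** Choose a prime $q$ with $16d^2\le q\le32d^2$, and put $\ell=\lceil2\sqrt d\rceil+1$. The states are an absorbing state $*$ and the pairs $(p,L)$. Here $p$ is a polynomial over $\mathbb F_q$ of degree less than $d$, and $L$ is a list of at most $\ell$ elements of $\mathbb F_q$. Thus $q^d\le n\le q^{d+\ell+1}$.

Besides the resets, the labels are the points $(a,b)\in\mathbb F_q^2$. Each of these fixes $*$ and acts on $(p,L)$ as follows.

- If $b\ne p(a)$ or $a\in L$, the new state is $*$.
- Otherwise $a$ is appended to $L$, and the oldest entry is dropped if the length now exceeds $\ell$.

For a polynomial $w$, let $\lambda_w$ be the uniform law on its graph $\Gamma_w=\{(a,w(a)):a\in\mathbb F_q\}$.

*Every sampler is slow on some monic $w$ of degree $d$.* First let $\deg p<d$, and take $\varepsilon=1/(2d)$. Under $\lambda_p$, the chain started at $x=(p,\text{empty list})$ cannot reach $*$ before an abscissa is repeated. So

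$$R_{\lambda_p}(x,\{*\})\le\frac{\mathbb E\binom G2}{q}\le\frac14 .$$

The row of $*$ is $\delta_*$, so (3) gives $\mathbb P_{\lambda_p}\{N\le G\}\le1/4$. As $\mathbb P\{G\ge d\}\ge1/2$, we obtain

$$\mathbb P_{\lambda_p}\{N\le d\}\le1/2 .$$

Now choose $p$ uniformly at random, and put $w(a)=a^d+p(a)$. At any $d$ distinct points, the values of $p$ are independent and uniform, and so are those of $w$. The first $d$ labels therefore have the same unconditional law under $\lambda_p$ and $\lambda_w$. Hence some monic $w$ of degree $d$ has $\mathbb P_{\lambda_w}\{N>d\}\ge1/2$, and the cost on that box is at least $d/2$.

*Each such $w$ has a fast sampler.* Fix $w$, write $\Gamma=\Gamma_w$, and put $M=2\ell^2$. We claim that for every list of $M$ labels from $\Gamma$, with repetitions allowed,

$$S_{M,\ell}(x,\{*\})\ge1/2\qquad\text{for all }x.\tag{5}$$

To avoid $*$ for $\ell$ steps from $(p,L)$, the $\ell$ abscissas must be distinct roots of $w-p$. There are at most $d$ such roots. Suppose first that the $\ell$ indices are drawn with replacement. By Maclaurin's inequality, applied to the frequencies of the roots in the list, the probability of $\ell$ distinct roots is at most

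$$\ell!\binom d\ell d^{-\ell}\le e^{-\ell(\ell-1)/(2d)}\le e^{-2}.$$

The indices are distinct with probability at least $3/4$. Conditioning on this event raises the bound to at most $\tfrac43e^{-2}<\tfrac12$, which proves (5).

Let $\Pi$ be the kernel with all rows equal to $\delta_*$. By (5), $S^-=2S_{M,\ell}-\Pi$ is a Markov kernel, and it fixes $*$. Consider the following sampler.

```
[Sampler designed for w.]
Read one label.  If it is not in Γ, return the output of Pooled CFTP
[Backward phase.]
Repeat
       Read a block of ℓ labels and push it on a stack.  Toss a fair coin
Until all labels of the block are in Γ and the coin shows heads
Discard the top block.  Set Z ← *
[Forward phase.]
While the stack is not empty:
       Pop a block
       If it has a label outside Γ, move Z by its ℓ kernels in order
       else if Z ≠ *, read labels until M of them are in Γ,
                      form S⁻ from those M labels, and move Z by S⁻
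Return Z
```

Let $\lambda$ be any box, and put $\rho=\lambda(\Gamma)$. The first label only chooses between two branches, so it suffices to show that the second branch is exact when $\rho>0$.

Put $\theta=\rho^\ell/2$. When its labels are drawn from $\lambda(\cdot\mid\Gamma)$, the kernel $S_{M,\ell}$ has mean $P_{\lambda(\cdot\mid\Gamma)}^\ell$. Splitting according to whether a block lies in $\Gamma$ gives

$$P_\lambda^\ell=\theta\,\Pi+\theta\,\mathbb ES^-+\mathbb E\left\{K_{Y_1}\cdots K_{Y_\ell}\,\mathbb 1_{[\text{some }Y_i\notin\Gamma]}\right\}.$$

Write the sum of the last two terms as $(1-\theta)\tilde P$. The forward phase has $j$ steps with probability $\theta(1-\theta)^j$. Given $j$, these are steps of the Markov kernel $\tilde P$. Skipping the move at $*$ changes nothing, because $S^-$ fixes $*$.

The output law is therefore $\sum_j\theta(1-\theta)^j\delta_*\tilde P^j$. This is the unique stationary law of $P_\lambda^\ell$, so it equals any stationary law of $P_\lambda$. The sampler is sound. It also halts almost surely wherever Pooled CFTP does.

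On $\lambda_w$, all labels lie in $\Gamma$, and $Z$ stays at $*$ throughout the forward phase. That phase reads no labels, and the stationary law is $\delta_*$. The cost is $1+2\ell\le9\sqrt d$. ∎

One can put all values of $d$ in a single countable state space. Take the disjoint union with a common state $*$, and let the labels $(a,b)$ for one value of $d$ send the states for the other values to $*$. The proof is unchanged. On that space, no sound sampler has a guarantee $\mathbb E_\lambda N\le\varphi(\operatorname{opt}(\lambda))$ with $\varphi$ nondecreasing and $\varphi(t)=o(t^2)$.

## Pooled CFTP when the state space is finite

On $n$ states, the identity of the worst starting state carries at most $\log n$ units of information about the pool. This permits a smaller pool than the proof of Theorem 1 requires.

The first step below adapts the information-theoretic proofs of finite de Finetti theorems; see Berta, Gavalakis and Kontoyiannis [2023], and Stam [1978] for a bound of the same shape. The second step uses doubling, with a second moment computation in the style of Erdős and Rényi [1965].

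**Proof of Theorem 3.** Take a sound sampler of cost $\kappa<\infty$. Its output has the stationary law $\pi$, which is therefore unique. Put

$$\eta=10^{-3},\qquad\varepsilon=\eta/\kappa,\qquad\ell=\lceil\varepsilon^{-1}\log(1/\eta)\rceil .$$

Then $\mathbb P_\lambda\{N>G\}\le\eta$ and $\mathbb P\{G>\ell\}\le\eta$.

Let $W$ be the average over $G$ of $K_{Y_1}\cdots K_{Y_{G\wedge\ell}}$. The rows of $\mathbb EW$ are within $\eta$ of those of $R_\lambda$, so $\tau(\mathbb EW)\le3\eta$ by (3).

Let $B=\{z:\pi_z\ge e^{-(\mathcal H+1)/\eta}\}$. Then $|B|\le e^{(\mathcal H+1)/\eta}$, and $\pi(B^c)\le\eta$ by Markov's inequality.

*Pooling brings every state into $B$.* Put $s=\lceil\sqrt{\log n}/\eta\rceil$ and $M=2\ell s$. Let $\overline W$ be the average of $W$ over all permutations of $M$ labels. Let $\xi$ be the first state, in a fixed order, that minimizes $\overline W(x,B)$. Since $\xi$ is a symmetric function of the labels, they are exchangeable given $\xi$, and

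$$\mathbb E\min_x\overline W(x,B)=\mathbb EW(\xi,B).$$

Consider the mutual informations

$$I_j=I(Y_{j+1};\,\xi,Y_1,\dots,Y_j),\qquad0\le j<M.$$

They are nondecreasing by exchangeability. As the labels are independent, the chain rule gives $\sum_jI_j=I(\xi;Y_1,\dots,Y_M)\le\log n$. Thus $I_{\ell s}\le\log n/(\ell s)$, and some $j\in\{0,\ell,\dots,(s-1)\ell\}$ satisfies

$$I_{j+\ell}-I_j\le\frac{\log n}{\ell s^2}.$$

Let $\mathcal F=\sigma(\xi,Y_1,\dots,Y_j)$. Let $\Lambda$ be the conditional law, given $\mathcal F$, of any one of the later labels. By the chain rule, the expected relative entropy of the conditional law of $(Y_{j+1},\dots,Y_{j+\ell})$ with respect to $\Lambda^{\otimes\ell}$ is

$$\sum_{i=0}^{\ell-1}(I_{j+i}-I_j)\le\frac{\log n}{s^2}\le\eta^2 .$$

Let $Y_1',\dots,Y_\ell'$ be i.i.d. with law $\Lambda$, given $\mathcal F$. By Pinsker's inequality and exchangeability, the laws of $(\xi,Y_1,\dots,Y_\ell)$ and $(\xi,Y_1',\dots,Y_\ell')$ are within $\eta$ of each other. We use this in the first and third lines below, and we apply Lemma 2 to the box $\Lambda$ in the second:

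$$\begin{aligned}
\mathbb EW(\xi,B)&\ge\mathbb ER_\Lambda(\xi,B)-2\eta\\
&\ge\mathbb E\,\mathbb P_\Lambda\{N\le G\wedge\ell,\ Z\in B\}-2\eta\\
&\ge\mathbb P_\lambda\{N\le G\wedge\ell,\ Z\in B\}-3\eta\ \ge\ 1-6\eta .
\end{aligned}$$

Hence

$$\mathbb E\max_x\overline W(x,B^c)\le6\eta.\tag{6}$$

*Doubling couples the states of $B$.* Using fresh labels, take independent copies $W_{i,0},W_{i,1}$ of $W$ for $1\le i\le m$, and put

$$Q=\prod_{i=1}^m\tfrac12\left(W_{i,0}+W_{i,1}\right).$$

Fix $x_0\in B$ and states $x,z$. For $b\in\{0,1\}^m$, let $D_b$ be the $(x,z)$ entry of $\prod_iW_{i,b_i}$ minus its $(x_0,z)$ entry.

Suppose that $b$ and $b'$ differ in $r$ places. Given the factors that they share, $D_b$ and $D_{b'}$ are independent and have the same mean. That mean is a difference of two entries in one column of a product with $r$ factors equal to $\mathbb EW$. Its absolute value is at most $(3\eta)^r$. Averaging over $b$ and $b'$ gives

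$$\mathbb E\left\{(Q(x,z)-Q(x_0,z))^2\right\}\le\left(\frac{1+9\eta^2}2\right)^m\le\left(\frac23\right)^m .$$

Choose $m\ge1$ with $m\le C(\mathcal H+1)$ and $|B|^2(2/3)^{m/2}\le\eta$. Then

$$\Sigma=\sum_{x,z\in B}|Q(x,z)-Q(x_0,z)|$$

has mean at most $\eta$. Also, $\mathbb EQ(x_0,B^c)\le\pi(B^c)+\tau(\mathbb EW)^m\le4\eta$.

For $x\in B$ we have $\|Q(x,\cdot)-Q(x_0,\cdot)\|\le\Sigma+Q(x_0,B^c)$. So every row of $\overline WQ$ is within

$$\max_x\overline W(x,B^c)+\Sigma+Q(x_0,B^c)$$

of $Q(x_0,\cdot)$. With (6), this gives $\mathbb E\tau(\overline WQ)\le22\eta<1/32$.

The word average $\overline WQ$ uses $2\ell(s+m)\le C\kappa(\sqrt{\log n}+\mathcal H)$ labels. Lemma 1 completes the proof. ∎

## A first example: doubling is not enough

Let $\lambda$ be uniform on $[0,1]$. The state space is countable. It consists of an absorbing state $*$ and the pairs $(f,v)$, where $v\ge0$ is an integer and $f$ is a dyadic step function from $[0,1]$ to the positive integers. The label $y$ sends $(f,v)$ to $(f,f(y))$ if $f(y)>v$, and to $*$ otherwise.

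*For every $k$, $k$-tuple CFTP never halts on this box.* The labels in $Q_j$ are almost surely distinct. So some $f$ takes the value $i$ at all labels of the $i$-th factor from the left, for each $i\le j$. The row of $Q_j$ at $(f,0)$ is then a point mass at $(f,j)$, while the row at $*$ is $\delta_*$. Thus $\gamma(Q_j)=1$.

On the other hand, we cannot have both $f(Y_1)<f(Y_2)$ and $f(Y_2)<f(Y_1)$. Hence the word average

$$W=\tfrac12\left(K_{Y_1}K_{Y_2}+K_{Y_2}K_{Y_1}\right)$$

satisfies $W(x,\{*\})\ge1/2$ for all $x$. CFTP with copies of $W$ shows that $\operatorname{opt}(\lambda)\le4$, and Lemma 1 gives $\operatorname{pool}(\lambda)\le C$. Choosing among several labels at each step cannot replace shuffling them.

## A second example: the recursion of Devroye and James

Return to (1), with $Y\in[0,c]$ not constant and the law of $V$ known. We have seen that Pooled CFTP reads at most a constant times as many labels as the original algorithm. We add three observations.

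*The gain can be exponential.* Let $c=1$, let $V$ be uniform, and let $Y$ be uniform on an unknown interval of length $\Delta$. The original algorithm reads $12/\Delta$ labels on average.

Take $t=\lceil\log_2(2/\Delta)\rceil$. Since $\mathbb E\prod_{i\le t}(1-V_i)=2^{-t}$, a word of length $t$ brings any state within $\Delta$ of that interval with probability at least $1/2$. From all such states, one doubled step has density at least $1/(6\Delta)$ between its two labels. This minorant has mean mass $1/18$. So a word average in $t+2$ labels has $\mathbb E\gamma\le35/36$. Applying Lemma 1 to a product of boundedly many copies gives $\operatorname{pool}(\lambda)\le C\log(2/\Delta)$.

*Any density of $V$ will do.* Take $y\ne y'$ in the support of $Y$. If $V$ has a density, the law of $u+V(w-u)$ is continuous in total variation at $(u,w)=(y,y')$. Choose $\eta>0$ so that these laws are within $1/4$ of each other when $|u-y|\le2\eta$ and $|w-y'|\le\eta$. Choose $t$ with $\mathbb P\{c\prod_{i\le t}(1-V_i)>\eta\}\le1/4$.

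With positive probability, $Y_1,\dots,Y_t$ are within $\eta$ of $y$ and $Y_{t+1}$ is within $\eta$ of $y'$. On that event, $\tau(K_{Y_1}\cdots K_{Y_{t+1}})\le3/4$. By Lemma 1, Pooled CFTP has finite cost.

*Samples of $V$ alone will not do.* Suppose now that the box emits pairs $(V,Y)$, and that a sampler must be sound for all laws of the pair on $[0,1]\times[0,c]$. The kernels are the maps $z\mapsto vy+(1-v)z$, and (R) holds.

If $\mathbb P\{V=1\}=0$, every word average is almost surely a mixture of finitely many injective maps. Its row at $0$ is then singular to all but finitely many rows, so $\tau=1$. By the Corollary, no sound sampler halts with positive probability. The law of $Y$ can be left to the box, but some information about $V$ must be supplied.

## Conclusions

Among samplers that stay correct in the presence of resets, one parameter-free variant of Double CFTP halts wherever halting is possible. The price of using one program for all boxes is a squaring of the cost, and every method pays that price on some box.

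These statements count labels only. The kernel $S_M$ has factorially many terms, computing its common part may be hard, and our constants are large. We make no claim about running time. Nor do the comparisons cover samplers that use the special form of a family such as (1) and fail once resets are allowed.

On $n$ states, Theorems 2 and 3 place the best competitive ratio between the orders $\sqrt{\log n/\log\log n}$ and $\log n$. We do not know whether the entropy term in Theorem 3 can be removed.
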